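\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\mc#1{\mathcal{#1}}
\def\mb#1{\mathbf{#1}}
\def\E{\mathbb{E}}
\def\row{\mathrm{row}}

\title{Hyperedge Overlap Determines the Stability of\\ Deep Hypergraph Collaborative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known stability constant of a single hypergraph collaborative layer involves the vertex and hyperedge features only through their spectral norms. The layer outputs new vertex and hyperedge features, so it is natural to ask whether this control survives when layers are stacked. We show that it does for smooth activations vanishing at zero: spectral norms alone give stability and generalization bounds at every depth, independent of the hypergraph size, the degrees, the feature dimensions and the widths. However, the usual product of norms is not the right constant. The norm of a layer that is followed by $j$ further layers enters with the exponent $2^j$ on general hypergraphs, and with the Fibonacci exponents $1,2,3,5,8,\ldots$ when any two hyperedges share at most one vertex. Intermediate amounts of overlap give every growth rate between the golden ratio and $2$. These stability exponents are optimal for every nonlinear activation in the class. For graph convolution networks on simple graphs, the Fibonacci exponents are optimal for both stability and uniform convergence.
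\end{abstract}

\section{Introduction}

Hypergraphs record relations among groups of objects, such as the papers written by one author. Hypergraph convolution networks \cite{feng} propagate vertex features along these relations. Hypergraph collaborative networks (HCoNs) \cite{wu-yan-ng} also keep features on the hyperedges, and each layer updates the two kinds of features from one another.

Ng, Wu and Yip \cite{ng-wu-yip} proved that a single-layer HCoN trained by stochastic gradient descent (SGD) is uniformly stable. The data enter their bound through one constant $g_{\max}$, which for the normalized incidence matrix satisfies
$$
g_{\max}\le\sqrt{\|X_V\|_2^2+\|X_E\|_2^2}.
$$
Here $X_V$ and $X_E$ are the feature matrices and $\|\cdot\|_2$ is the \emph{spectral} norm. The choice of norm matters. One-hot features on $N$ vertices have spectral norm $1$ and Frobenius norm $\sqrt N$, and whitened features and Laplacian eigenvector encodings also have all their singular values equal. The corresponding multilayer analysis of graph networks \cite{yang} uses the Frobenius norm, which passes easily through an activation. The spectral norm does not.

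In this paper, we ask whether spectral control of the features is inherited from layer to layer, and what becomes of $g_{\max}$ if it is. Suppose that the features have spectral norm at most $b_0$ and the weights of layer $l$ have spectral norm at most $b_l$, for $1\le l\le L$. The answer is
\begin{equation}\label{eqn:g}
g_L(C):=b_0^{\,p_{L-1}}\prod_{l=1}^{L}(Cb_l)^{p_{L-l}},
\end{equation}
where
\begin{equation}\label{eqn:p}
p_0=1,\qquad p_1=2,\qquad p_{j+2}=(1+\omega)p_{j+1}+(1-\omega)p_j,
\end{equation}
and $\omega\in[0,1]$ measures how much the hyperedges may overlap. All hypergraphs qualify for $\omega=1$, where $p_j=2^j$. Linear hypergraphs qualify for $\omega=0$, where the $p_j$ are the Fibonacci numbers $1,2,3,5,8,\ldots$.

We prove a stability bound in terms of $g_L(C)$ and a lower bound in terms of $g_L(c)$, where $c$ and $C$ depend only on the activation. The same expression governs the uniform generalization gap on the class of all hypergraphs, and for graph convolution networks (GCNs) on simple graphs. In particular, the worst-case constants are finite but doubly exponential in the depth. This happens even for $\tanh$ networks whose weights all have norm at most $1$, once $b_0$ exceeds a constant.

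The exponents come from two alternating effects. An activation can multiply the spectral norm of a matrix by the length of its longest row. A filter can then concentrate the spectral norm into a single row, at a vertex of high degree. On a general hypergraph, the norm can therefore be squared in each layer. On a linear hypergraph, a vertex of high degree can pass only a small part of its row to any one neighbor. This delays the concentration by one layer and turns squaring into the Fibonacci recursion.

Section 2 reviews related work. Section 3 sets up the model and bounds the embeddings. Section 4 contains the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

\section{Related Work}

Bousquet and Elisseeff \cite{bousquet} derived generalization from uniform stability, and Hardt, Recht and Singer \cite{hardt} analyzed the stability of SGD. Their method was applied to single-layer GCNs by Verma and Zhang \cite{verma} and to single-layer HCoNs in \cite{ng-wu-yip}. We use the same recursion over SGD steps. Our contribution concerns the constants that enter it.

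The closest multilayer result is that of Yang, Li, Feng and Zhuang \cite{yang}. They treat deep GCNs under the same assumptions on the activation and the weights as ours. Their constants are singly exponential in the depth, but grow with the Frobenius norm of the features. The Gaussian complexity bounds of Martirosyan {\it et al.} \cite{martirosyan} involve a weighted Frobenius norm of the features, and the stability bounds of Cong, Ramezani and Mahdavi \cite{cong} involve the maximum degree. For the classification of whole hypergraphs, Wang, Arce and Tong \cite{wang} give PAC-Bayes bounds that involve the degrees, the widths and the Frobenius norms of the weights. None of these quantities appears in our bounds. Our lower bounds show that they cannot all be removed while keeping a singly exponential dependence on the depth.

For feedforward networks, Vardi, Shamir and Srebro \cite{vardi} showed that spectral norm constraints give width-independent bounds for one hidden layer with suitable analytic activations, but not with ReLU. Their lower bound uses the fact that an entrywise function can inflate the spectral norm of a sign matrix, and Lemma \ref{lm:gadget} below is a variant of that idea. They also obtain a doubly exponential bound for deep networks with the activation $x^k$. There the outputs themselves are doubly exponentially large, whereas our activations are Lipschitz. The later size-independent bounds of \cite{magen,shamir} require Frobenius constraints on the weights. To our knowledge, the exponents \eqref{eqn:p} and their relation to hyperedge overlap have not appeared before.

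\section{Deep Hypergraph Collaborative Networks}

\subsection{Hypergraphs}

Let $H$ be the vertex-by-hyperedge incidence matrix of a hypergraph with no isolated vertices and no empty hyperedges. Let $D_V$ and $D_E$ be the diagonal matrices of vertex degrees and hyperedge sizes, and write $d_i\ge1$ for a diagonal entry of either. Put
$$
\tilde H=D_V^{-1/2}HD_E^{-1/2},\qquad A_V=HD_E^{-1}H^\top,\qquad A_E=H^\top D_V^{-1}H.
$$
For $I\in\{V,E\}$, the matrix $A_I$ is symmetric and nonnegative, and its $i$-th row sums to $d_i$. Since $\tilde H\tilde H^\top$ is similar to the stochastic matrix $D_V^{-1}A_V$, we have $\|\tilde H\|_2\le1$.

For $0\le\omega\le1$, let $\mc H_\omega$ be the class of hypergraphs that satisfy
\begin{equation}\label{eqn:overlap}
(A_I)_{ij}\le\min(d_i,d_j)^{\omega}\qquad\mbox{for all } i\ne j \mbox{ and } I\in\{V,E\}.
\end{equation}
The left side is a weighted count of the hyperedges containing two given vertices, or of the vertices common to two given hyperedges. The class $\mc H_1$ contains every hypergraph. The class $\mc H_0$ contains every \emph{linear} hypergraph, that is, one in which distinct hyperedges share at most one vertex.

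\subsection{The Multilayer Model}

The four filters of the collaborative layer in \cite{ng-wu-yip} are
$$
\Phi_{VV}=\tilde H\tilde H^\top,\quad \Phi_{VE}=\tilde HD_E^{-1/2},\quad
\Phi_{EE}=\tilde H^\top\tilde H,\quad \Phi_{EV}=\tilde H^\top D_V^{-1/2}.
$$
Each has spectral norm at most $1$, and $\Phi_{II}=D_I^{-1/2}A_ID_I^{-1/2}$. Starting from $X_I^{(0)}=X_I$, define for $1\le l\le L$ and $I,J\in\{V,E\}$
\begin{equation}\label{eqn:model}
Y_{IJ}^{(l)}=\Phi_{IJ}X_J^{(l-1)},\qquad
Z_I^{(l)}=\sum_{J}Y_{IJ}^{(l)}W_{IJ}^{(l)},\qquad
X_I^{(l)}=\sigma\big(Z_I^{(l)}\big),
\end{equation}
with $\sigma$ applied entrywise. The last layer has width $1$, and the other widths are arbitrary. Let $\theta$ collect all the weights, with the Euclidean norm $\|\theta\|$. We write $z_v(\theta)$ for the entry of $Z_V^{(L)}$ at the vertex $v$, and $f(v\vert\theta)=\sigma(z_v(\theta))$ for the output.

Fix $b_0,b_1,\ldots,b_L\ge1$. We assume that $\|X_V\|_2,\|X_E\|_2\le b_0$, and we take $\theta$ in the compact convex set
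$$
\Theta=\big\{\theta:\ \|W_{IJ}^{(l)}\|_2\le b_l\ \mbox{ for all } l,I,J\big\}.
$$

\subsection{The Activation and Loss Functions}

The activation is differentiable and satisfies
\begin{equation}\label{eqn:sigma}
\sigma(0)=0,\qquad |\sigma'(x)|\le\alpha_\sigma,\qquad |\sigma'(x)-\sigma'(x')|\le\nu_\sigma|x-x'|.
\end{equation}
Examples are $\tanh$, ELU and GELU. We set $a:=\max(1,\alpha_\sigma+\nu_\sigma/2)$.

The loss $\ell(\hat y,y)$ takes values in $[0,\gamma_\ell]$. As a function of $\hat y$, it is $\alpha_\ell$-Lipschitz and has a $\nu_\ell$-Lipschitz derivative. We set
$$
c_1:=\alpha_\ell\alpha_\sigma,\qquad c_2:=c_1+\alpha_\ell\nu_\sigma+\nu_\ell\alpha_\sigma^2.
$$
Thus $z\mapsto\ell(\sigma(z),y)$ is $c_1$-Lipschitz and its derivative is $(c_2-c_1)$-Lipschitz.

\subsection{Network Outputs Across Layers}

Let $\|Z\|_\row$ be the largest Euclidean norm of a row of $Z$, so that $\|Z\|_\row\le\|Z\|_2$. We first bound the effect of the activation. The Cauchy--Schwarz step is the classical estimate for entrywise products \cite[Section 5.5]{horn}.

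\begin{lemma}\label{lm:act}
For every matrix $Z$ and every diagonal matrix $\Lambda$ with entries in $[0,1]$,
$$
\|\Lambda\sigma(Z)\|_2\le\Big(\alpha_\sigma+\frac{\nu_\sigma}{2}\|\Lambda Z\|_\row\Big)\|Z\|_2.
$$
\end{lemma}

\begin{proof}
We have $|\sigma(x)-\sigma'(0)x|\le\nu_\sigma x^2/2$. The linear part contributes at most $\alpha_\sigma\|Z\|_2$. For the remainder, let $x$ and $y$ be unit vectors. Every column of $Z$ has norm at most $\|Z\|_2$, so
$$
\sum_{i,j}|x_i|\Lambda_{ii}Z_{ij}^2|y_j|
\le\Big(\sum_{i,j}x_i^2\Lambda_{ii}^2Z_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}Z_{ij}^2y_j^2\Big)^{1/2}
\le\|\Lambda Z\|_\row\|Z\|_2.\qedhere
$$
\end{proof}

We will track three quantities: the spectral norm, the row norm, and the row norm relative to the square root of the degree. Given $C>0$, let $\beta_1=Cb_0b_1$ and $\beta_l=Cb_l$ for $l\ge2$. Define $s_1=r_1=\rho_1=\beta_1$ and
\begin{equation}\label{eqn:rec}
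s_{l+1}=\beta_{l+1}s_lr_l,\qquad
r_{l+1}=\beta_{l+1}s_lr_l^{\omega}\rho_l^{1-\omega},\qquad
\rho_{l+1}=\beta_{l+1}\rho_l.
\end{equation}
With $\Delta_l:=r_l/\rho_l$, this gives
\begin{equation}\label{eqn:Delta}
\Delta_1=1,\qquad \Delta_{l+1}=s_l\Delta_l^{\omega},\qquad s_{l+1}/r_{l+1}=\Delta_l^{1-\omega}.
\end{equation}
If $C\ge1$, induction gives $1\le\rho_l\le r_l\le s_l$ and $r_{l+1}\ge\beta_{l+1}s_l$.

\begin{lemma}\label{lm:exp}
We have $r_l=g_l(C)$ and $p_0+\cdots+p_j\le3p_j$. Moreover, $\lambda_\omega^j\le p_j\le2\lambda_\omega^j$, where
$$
\lambda_\omega:=\frac{1+\omega+\sqrt{(1-\omega)^2+4}}{2}.
$$
\end{lemma}

\begin{proof}
Let $q_j$ and $\hat p_j$ be the exponents of $\beta_i$ in the monomials $s_{i+j}$ and $r_{i+j}$. Then $q_0=\hat p_0=1$ and
$$
q_{j+1}=q_j+\hat p_j,\qquad \hat p_{j+1}=q_j+\omega\hat p_j+1-\omega.
$$
Hence $\hat p_1=2$ and $\hat p_{j+2}-\hat p_{j+1}=\hat p_j+\omega(\hat p_{j+1}-\hat p_j)$, which is \eqref{eqn:p}. The map $x\mapsto1+\omega+(1-\omega)/x$ sends $[3/2,2]$ into itself. Thus $p_{j+1}/p_j\ge3/2$, which bounds the sum. The last claim follows by induction, because $\lambda_\omega\in[1,2]$ is a characteristic root of \eqref{eqn:p}.
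\end{proof}

Until Section \ref{sec:lower}, we take $C=8a$ and write $g:=g_L(8a)=r_L$.

\begin{lemma}\label{lm:prop}
On a hypergraph in $\mc H_\omega$, for all $\theta\in\Theta$ and all $l,I,J$,
\begin{equation}\label{eqn:Y}
\|Y_{IJ}^{(l)}\|_2\le\frac{s_l}{4b_l},\qquad
\|Y_{IJ}^{(l)}\|_\row\le\frac{r_l}{4b_l},\qquad
\|D_I^{-1/2}Y_{IJ}^{(l)}\|_\row\le\frac{\rho_l}{4b_l}.
\end{equation}
Consequently, $\|Z_I^{(l)}\|_2\le s_l$, $\|Z_I^{(l)}\|_\row\le r_l$ and $\|D_I^{-1/2}Z_I^{(l)}\|_\row\le\rho_l$.
\end{lemma}

\begin{proof}
The bounds on $Z_I^{(l)}$ follow from \eqref{eqn:Y} and \eqref{eqn:model}. For $l=1$, all three norms in \eqref{eqn:Y} are at most $b_0$, which suffices. Assume the claim for $l$, and write $Z_J=Z_J^{(l)}$, $U_J=\sigma(Z_J)$ and $Y_{IJ}=\Phi_{IJ}U_J$. Interpolating the two row bounds gives
$$
\|D_J^{-(1-\omega)/2}Z_J\|_\row\le r_l^\omega\rho_l^{1-\omega}.
$$
Lemma \ref{lm:act}, applied with the identity matrix and with $\Lambda=D_J^{-(1-\omega)/2}$, yields
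\begin{equation}\label{eqn:U}
\|U_J\|_2\le as_lr_l=\frac{s_{l+1}}{8b_{l+1}},\qquad
\|D_J^{-(1-\omega)/2}U_J\|_2\le as_lr_l^\omega\rho_l^{1-\omega}=\frac{r_{l+1}}{8b_{l+1}}.
\end{equation}
The first bound in \eqref{eqn:Y} follows because $\|\Phi_{IJ}\|_2\le1$.

For the third bound, the four matrices $D_I^{-1/2}\Phi_{IJ}D_J^{1/2}$ are
$$
D_V^{-1}A_V,\qquad D_V^{-1}HD_E^{-1/2},\qquad D_E^{-1}A_E,\qquad D_E^{-1}H^\top D_V^{-1/2}.
$$
They are nonnegative with row sums at most $1$. Since $|\sigma(x)|\le a|x|$, we get
$\|D_I^{-1/2}Y_{IJ}\|_\row\le\|D_J^{-1/2}U_J\|_\row\le a\rho_l=\rho_{l+1}/(8b_{l+1})$.

It remains to prove the second bound. If $I\ne J$, then $\|Y_{IJ}\|_\row\le\|D_J^{-1/2}U_J\|_2$, and \eqref{eqn:U} applies. If $I=J$, the $i$-th row of $Y_{II}$ is
\begin{equation}\label{eqn:rowsplit}
\frac{(A_I)_{ii}}{d_i}(U_I)_i+\sum_{j\ne i}\frac{(A_I)_{ij}}{d_i^{1/2}d_j^{\omega/2}}\,\big(D_I^{-(1-\omega)/2}U_I\big)_j.
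\end{equation}
By \eqref{eqn:overlap}, the squares of the coefficients in the sum add up to at most $\sum_j(A_I)_{ij}/d_i=1$. By \eqref{eqn:U}, the sum therefore has norm at most $r_{l+1}/(8b_{l+1})$. The first term has norm at most $ar_l\le as_l\le r_{l+1}/(8b_{l+1})$.
\end{proof}

\subsection{The SGD Algorithm}

As in \cite{ng-wu-yip}, the hypergraph and the features are fixed. The training set $\mc S=\{(v_i,y_i)\}_{i=1}^n$ consists of i.i.d.\ labeled vertices from a distribution $\mc D$. Starting from a fixed $\theta_0\in\Theta$, all layers are trained by
$$
\theta_t=\Pi\big(\theta_{t-1}-\eta\nabla_\theta\ell(f(v_{i_t}\vert\theta_{t-1}),y_{i_t})\big),\qquad t=1,\ldots,T.
$$
The indices $i_t$ are independent and uniform, and $\E_{\mc A}$ denotes the expectation over them. The map $\Pi$ is the Euclidean projection onto $\Theta$, which clips singular values. It enforces the weight bounds that are assumed along the trajectory in \cite{yang}. The \emph{uniform stability} of the algorithm is
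$$
\epsilon_{\mathrm{stab}}:=\sup_{\mc S,\mc S',v,y}\big|\E_{\mc A}[\ell(f(v\vert\theta_T),y)-\ell(f(v\vert\theta_T'),y)]\big|,
$$
where $\mc S'$ differs from $\mc S$ in one sample and $\theta_t'$ are the iterates for $\mc S'$.

\section{Main Results}

We first prove the upper bounds, and then construct hypergraphs that attain their exponents.

\subsection{Uniform Stability}

The embeddings may have spectral norm much larger than $g$. Nevertheless, $g$ controls the derivatives of a single output with respect to the weights of all layers.

\begin{lemma}\label{lm:grad}
On a hypergraph in $\mc H_\omega$, the gradient of $\theta\mapsto\ell(f(v\vert\theta),y)$ has norm at most $c_1g$ on $\Theta$ and is $c_2g^2$-Lipschitz on $\Theta$.
\end{lemma}

\begin{proof}
Let a dot denote the derivative in a unit direction of the parameter space, with blocks $\Xi_{IJ}^{(l)}$. Writing $\circ$ for the entrywise product, we have $\dot X_J^{(0)}=0$ and
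\begin{equation}\label{eqn:dot}
\dot Z_I^{(l)}=\sum_J Y_{IJ}^{(l)}\Xi_{IJ}^{(l)}+\sum_J\Phi_{IJ}\dot X_J^{(l-1)}W_{IJ}^{(l)},\qquad
\dot X_J^{(l)}=\sigma'(Z_J^{(l)})\circ\dot Z_J^{(l)}.
\end{equation}
We prove by induction that, for every unit direction, the following hold on $\Theta$:
\begin{itemize}
\item[(i)] $\|\dot Z_I^{(l)}\|_F\le s_l$ and $\|\dot Z_I^{(l)}\|_\row\le r_l$;
\item[(ii)] $\theta\mapsto\dot Z_I^{(l)}$ is $r_l^2$-Lipschitz in the Frobenius norm.
\end{itemize}
By Lemma \ref{lm:prop}, the first sum in \eqref{eqn:dot} has Frobenius norm at most $s_l/2$ and row norm at most $r_l/2$. The second sum vanishes for $l=1$. For $l\ge2$, its Frobenius norm is at most $2ab_ls_{l-1}\le r_l/4$. This proves (i).

For $l=1$, the map in (ii) is constant. Let $l\ge2$ and $s=s_{l-1}$. By (i) and the convexity of $\Theta$, the map $\theta\mapsto Z_J^{(l-1)}$ is $s$-Lipschitz, so $Y_{IJ}^{(l)}$ is $\alpha_\sigma s$-Lipschitz. The matrix $\dot X_J^{(l-1)}$ has Frobenius norm at most $\alpha_\sigma s$. Since $\|P\circ Q\|_F\le\|P\|_F\|Q\|_F$ and $r_{l-1}\le s$, it is $(\nu_\sigma+\alpha_\sigma)s^2$-Lipschitz. The Lipschitz constant of $\dot Z_I^{(l)}$ is therefore at most
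$$
4\alpha_\sigma s+2b_l(\nu_\sigma+\alpha_\sigma)s^2\le6ab_ls^2\le r_l^2,
$$
which proves (ii).

Taking $l=L$, we see that $\nabla z_v$ has norm at most $g$ and is $g^2$-Lipschitz. By the chain rule, the gradient of the loss has norm at most $c_1g$ and Lipschitz constant at most $(c_2-c_1)g^2+c_1g^2$.
\end{proof}

\begin{theorem}[Uniform Stability]\label{thm:stab}
For an $L$-layer HCoN of any widths on a hypergraph in $\mc H_\omega$,
$$
\epsilon_{\mathrm{stab}}\le\frac{2c_1^2}{c_2\,n}\Big[(1+\eta c_2g^2)^T-1\Big],\qquad g=g_L(8a).
$$
In particular, $\epsilon_{\mathrm{stab}}\le4c_1^2\,\eta Tg^2/n$ whenever $\eta Tc_2g^2\le1$.
\end{theorem}

\begin{proof}
We follow \cite{hardt,ng-wu-yip}. Use the same indices in both runs, and let $e_t=\E_{\mc A}\|\theta_t-\theta_t'\|$. The projection is nonexpansive, and each step draws the differing sample with probability $1/n$. Lemma \ref{lm:grad} gives
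$$
e_t\le(1+\eta c_2g^2)e_{t-1}+\frac{2\eta c_1g}{n},\qquad e_0=0.
$$
Solve this recursion and use $\epsilon_{\mathrm{stab}}\le c_1g\sup_{\mc S,\mc S'}e_T$. The last claim follows from $e^x-1\le2x$ on $[0,1]$.
\end{proof}

\subsection{Generalization Gap}

Theorem \ref{thm:stab} implies a generalization bound for SGD by the argument in \cite{ng-wu-yip}. Lemma \ref{lm:prop} also gives a bound that holds for every training algorithm with values in $\Theta$ and every training time. Define the \emph{uniform generalization gap}
$$
\Gamma(\mc S):=\sup_{\theta\in\Theta}\Big\{\E_{(v,y)\sim\mc D}\,\ell(f(v\vert\theta),y)-\frac1n\sum_{i=1}^n\ell(f(v_i\vert\theta),y_i)\Big\}.
$$
We use the standard Rademacher bound for linear predictors \cite{bartlett,ssbd}, which follows from symmetrization, contraction and McDiarmid's inequality.

\begin{proposition}\label{prop:rad}
Suppose that $z_v(\theta)=\langle\mb a_v,\mb u(\theta)\rangle$, where $\|\mb a_v\|\le1$ for all $v$ and $\|\mb u(\theta)\|\le U$ on $\Theta$. Then $\E\,\Gamma(\mc S)\le2c_1U/\sqrt n$. Moreover, with probability at least $1-\delta$, we have $\Gamma(\mc S)\le\E\,\Gamma(\mc S)+\gamma_\ell\sqrt{\ln(1/\delta)/(2n)}$.
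\end{proposition}

\begin{theorem}[Generalization Gap]\label{thm:gap}
For an $L$-layer HCoN of any widths on a hypergraph in $\mc H_\omega$, we have $\E\,\Gamma(\mc S)\le2c_1g^{2-\omega}/\sqrt n$. With probability at least $1-\delta$,
$$
\Gamma(\mc S)\le\frac{2c_1g^{2-\omega}}{\sqrt n}+\gamma_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$
\end{theorem}

\begin{proof}
Let $\mb a_v$ be the indicator vector of $v$, and let $\mb u(\theta)=Z_V^{(L)}$. Lemma \ref{lm:prop} gives $\|\mb u(\theta)\|\le s_L$. We have $s_1=r_1$, and $s_L=r_L\Delta_{L-1}^{1-\omega}\le r_L^{2-\omega}$ for $L\ge2$. Apply Proposition \ref{prop:rad}.
\end{proof}

\subsection{Optimality of the Exponents}\label{sec:lower}

In this subsection, $\sigma$ satisfies \eqref{eqn:sigma} and is not linear. We first show that $\sigma$ can square a spectral norm. Sign matrices do not suffice when $\sigma$ is odd, so we use matrices whose entries are skewed.

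\begin{lemma}\label{lm:gadget}
There is $\zeta\ne0$ such that $\tau:=\sigma(2\zeta)+2\sigma(-\zeta)\ne0$. For every $m=3^k$ with $k\ge1$, there is a matrix $G_m$ with $m$ rows such that
$$
\|G_m\|_2\le2|\zeta|\sqrt m,\qquad \|\mb 1^\top\sigma(G_m)\|\ge\tfrac14|\tau|\,m^{3/2}.
$$
\end{lemma}

\begin{proof}
If there were no such $\zeta$, then $\sigma(x)/x$ would be invariant under $x\mapsto-x/2$. Iterating would give $\sigma(x)/x=\sigma'(0)$ for all $x\ne0$, so $\sigma$ would be linear.

Index the rows by $x\in\mathbb F_3^k$ and the columns by $y\in\mathbb F_3^k\setminus\{0\}$, and set $(G_m)_{xy}=2\zeta\cos(2\pi\langle x,y\rangle/3)$. This is $2\zeta$ times the real part of a submatrix of the Fourier matrix of $\mathbb F_3^k$, whose norm is $\sqrt m$. Each column has $m/3$ entries equal to $2\zeta$ and $2m/3$ entries equal to $-\zeta$. Hence $\|\mb 1^\top\sigma(G_m)\|=|\tau|m\sqrt{m-1}/3\ge|\tau|m^{3/2}/4$.
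\end{proof}

Fix such a $\zeta$, and set
$$
\chi:=\max(1,4|\zeta|),\qquad c:=\frac{\min(1,|\tau|)}{192\chi},\qquad g_*:=g_L(c).
$$
The next lemma arranges the hyperedges so that this effect occurs in every hidden layer.

\begin{lemma}[Amplification]\label{lm:amp}
Suppose that $b_0b_1\ge c^{-4}$, and let $K\ge1$ be an integer. Then $g_*\ge1$, and there are
\begin{itemize}
\item a $3$-uniform hypergraph in $\mc H_\omega$ without repeated hyperedges, which is linear if $\omega=0$,
\item features with $\|X_V\|_2=b_0$ and $X_E=0$, and
\item weights for the layers $l<L$ with $\|W_{VV}^{(l)}\|_2\le b_l$ and all other blocks zero,
\end{itemize}
such that $Y_{VV}^{(L)}$ has $K$ mutually orthogonal rows of a common norm $h_L\ge\chi g_*/b_L$.
\end{lemma}

\begin{proof}
In this proof, the sequences \eqref{eqn:rec} are formed with $C=c$. By Lemma \ref{lm:exp},
$$
r_l\ge(c^3b_0b_1)^{p_{l-1}}\ge1/c.
$$
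In particular, $g_*=r_L\ge1$. Also $s_{l+1}/s_l=cb_{l+1}r_l\ge1$. Setting $\Delta_0=1$, we obtain $1=\Delta_0=\Delta_1\le\Delta_2\le\cdots$ from \eqref{eqn:Delta} by induction.

\emph{The hypergraph.} Let $m_0=k_0=1$. For $1\le l<L$, let $m_l$ be the power of $3$ with $r_l^2<m_l\le3r_l^2$. For $0\le l<L$, let
$$
\mu_l=\lceil\Delta_l^{2\omega}\rceil,\qquad k_{l+1}=\lceil\Delta_l^{2(1-\omega)}\rceil.
$$
Take $K$ disjoint rooted trees, with leaves at level $0$ and roots at level $L$, in which each node of level $l+1$ has $m_l$ children. Replace each node of level $l$ by $k_l$ \emph{main} vertices. For every main vertex $u$ in a node of level $l$ and every main vertex $v$ in its parent, add $\mu_l$ hyperedges $\{u,v,w\}$, each with its own new \emph{auxiliary} vertex $w$. Assign $w$ the level $l+1$.

A main vertex of level $l<L$ lies in $\mu_lk_{l+1}$ hyperedges leading to its parent. A main vertex of level $l+1$ lies in $\mu_lm_lk_l$ hyperedges leading to its children. These numbers satisfy
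\begin{equation}\label{eqn:deg}
\Delta_l^2\le\mu_lk_{l+1}\le4\Delta_l^2,\qquad
\Delta_{l+1}^2\le\mu_lm_lk_l\le12\Delta_{l+1}^2.
\end{equation}
The first pair is immediate, and so is the second for $l=0$. For $l\ge1$, the second pair follows from $k_l=\lceil(s_l/r_l)^2\rceil$ and $\Delta_l^{2\omega}s_l^2=\Delta_{l+1}^2$. Thus all main vertices of level $l$ have the same degree, and it lies in $[\Delta_l^2,16\Delta_l^2]$.

We check \eqref{eqn:overlap}. For $u$ and $v$ as above,
$$
(A_V)_{uv}=\mu_l/3\le\Delta_l^{2\omega}\le\min(d_u,d_v)^\omega.
$$
All other off-diagonal entries of $A_V$ are at most $1/3$. Two hyperedges share at most two vertices, each of degree at least $2$, so the off-diagonal entries of $A_E$ are at most $1$. If $\omega=0$, then every $\mu_l$ equals $1$ and the hypergraph is linear. For later use, the filter entry $\phi_l:=(\Phi_{VV})_{vu}$ depends only on $l$ and satisfies
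\begin{equation}\label{eqn:phi}
\phi_l=\frac{\mu_l}{3\sqrt{d_ud_v}}\ge\frac{\mu_l}{48\Delta_l\Delta_{l+1}}.
\end{equation}

\emph{The features.} Give the vertices of level $0$ distinct standard basis vectors multiplied by $b_0$, and give all other vertices zero features. Levels within a hyperedge differ by at most $1$, and $\sigma(0)=0$. Hence $X_V^{(l)}$ vanishes above level $l$. It follows that the row of $Y_{VV}^{(l+1)}$ at a main vertex of level $l+1$ equals $\phi_l$ times the sum of the rows of $X_V^{(l)}$ at the main vertices of its children. No other rows contribute.

\emph{The weights.} We choose the weights inductively so that the following holds for $1\le l\le L$. All main vertices in a node $x$ of level $l$ have the same row $\mb h_x$ in $Y_{VV}^{(l)}$. For distinct nodes of level $l$, these rows are orthogonal, with a common norm $h_l\ge\chi r_l/b_l$.

For $l=1$, this holds because $h_1=\phi_0b_0\ge b_0/48=r_1/(48cb_1)$. Suppose that it holds for some $l<L$. Let $G$ be block diagonal, with rows $G_x$ indexed by the nodes of level $l$ and one block $G_{m_l}$ for each family of siblings. Set
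$$
W_{VV}^{(l)}=h_l^{-2}\sum_x\mb h_x^\top G_x.
$$
By orthogonality, $\mb h_xW_{VV}^{(l)}=G_x$, and
$$
\|W_{VV}^{(l)}\|_2=\|G\|_2/h_l\le2\sqrt3\,|\zeta|\,r_l/h_l\le b_l.
$$
At a node of level $l+1$, the row of $Y_{VV}^{(l+1)}$ is therefore $\phi_lk_l\mb 1^\top\sigma(G_{m_l})$, placed in the columns of the block of its children. Distinct nodes use disjoint columns, so their rows are orthogonal. By Lemma \ref{lm:gadget}, \eqref{eqn:phi} and \eqref{eqn:deg},
$$
h_{l+1}\ge\frac{|\tau|\,\mu_lm_lk_l\sqrt{m_l}}{192\Delta_l\Delta_{l+1}}
\ge\frac{|\tau|\,\Delta_{l+1}r_l}{192\Delta_l}
=\frac{|\tau|\,\Delta_{l+1}\rho_l}{192}
=\frac{|\tau|\,r_{l+1}}{192\,c\,b_{l+1}}
\ge\frac{\chi r_{l+1}}{b_{l+1}}.
$$
This completes the induction. Choose one main vertex from each root.
\end{proof}

We can now state the lower bounds. They use the loss $\ell(\hat y,y)=\frac12(1-y\tanh\hat y)$ with labels $y\in[-1,1]$, which satisfies our assumptions.

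\begin{theorem}[Optimality]\label{thm:lower}
Let $\sigma$ be a nonlinear activation satisfying \eqref{eqn:sigma}. There is $c'>0$, depending only on $\sigma$, such that the following hold for all $\omega\in[0,1]$, all $L,n\ge1$, and all $b_0,\ldots,b_L\ge1$ with $b_0b_1\ge c^{-4}$.
\begin{itemize}
\item[(a)] There are an $L$-layer HCoN on a hypergraph in $\mc H_\omega$ and an initialization $\theta_0\in\Theta$ such that, for all $T\le n$ and $\eta\le1/(c_2g^2)$,
$$
\epsilon_{\mathrm{stab}}\ge c'\,\frac{\eta T}{n}\Big(\frac{g_*}{b_L}\Big)^2.
$$
\item[(b)] There are an $L$-layer HCoN on a hypergraph in $\mc H_\omega$ and a distribution $\mc D$ such that
$$
\E\,\Gamma(\mc S)\ge c'\min\Big(1,\frac{g_*}{\sqrt n}\Big).
$$
\end{itemize}
The hypergraphs are $3$-uniform, and they are linear if $\omega=0$.
\end{theorem}

\begin{proof}
Since $\tau\ne0$, there is $\zeta_0\in\{2\zeta,-\zeta\}$ with $\sigma(\zeta_0)\ne0$. Hence there is $\zeta_1$ between $0$ and $\zeta_0$ with $\sigma'(\zeta_1)\ne0$. Both numbers have absolute value at most $\chi/2$. Write $w=W_{VV}^{(L)}$.

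(a) Apply Lemma \ref{lm:amp} with $K=1$, obtaining a vertex $v$ with row $\mb h$. Complete the weights to $\theta_0$ by taking $w=\zeta_1\mb h^\top/h_L^2$ and setting the other blocks of the last layer to zero. Then $z_v(\theta_0)=\zeta_1$ and $\|w\|\le b_L/2$. Let $\psi(z)=\ell(\sigma(z),1)$ and $\mc L(\theta)=\psi(z_v(\theta))$. We have $\psi'(\zeta_1)\ne0$ and $\|\nabla_w\mc L(\theta_0)\|=|\psi'(\zeta_1)|h_L$.

Let $\mc S'$ consist of $n$ copies of $(v,0)$, and obtain $\mc S$ by changing one of them to $(v,1)$. The loss for the label $0$ is constant. Thus $\theta_T'=\theta_0$, and the run on $\mc S$ moves only when $(v,1)$ is drawn. It then takes a projected gradient step $\theta\mapsto\theta^+$ on $\mc L$. The point $\theta^+$ minimizes the expression in braces below. Since $\eta c_2g^2\le1$, Lemma \ref{lm:grad} gives
$$
\mc L(\theta^+)\le\min_{\tilde\theta\in\Theta}\Big\{\mc L(\theta)+\langle\nabla\mc L(\theta),\tilde\theta-\theta\rangle+\frac{\|\tilde\theta-\theta\|^2}{2\eta}\Big\}\le\mc L(\theta).
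$$
For the first such step, obtain $\tilde\theta$ from $\theta_0$ by subtracting $\eta\nabla_w\mc L(\theta_0)$ from $w$. This point lies in $\Theta$, because the change has norm at most $\eta c_1g\le1/g\le b_L/2$. So the first step lowers $\mc L$ by at least $\eta\psi'(\zeta_1)^2h_L^2/2$, and later steps do not raise it. The sample $(v,1)$ is drawn at least once with probability $1-(1-1/n)^T\ge T/(2n)$. Testing at $(v,1)$ gives
$$
\epsilon_{\mathrm{stab}}\ge\frac{\psi'(\zeta_1)^2}{4}\cdot\frac{\eta T}{n}\,h_L^2,
$$
and $h_L\ge g_*/b_L$.

(b) Apply Lemma \ref{lm:amp} with $K=\min(n,\lfloor g_*^2\rfloor)$, obtaining vertices $u_1,\ldots,u_K$ with rows $\mb h_1,\ldots,\mb h_K$. For $P\subseteq\{1,\ldots,K\}$, the vector $w=\zeta_0h_L^{-2}\sum_{k\in P}\mb h_k^\top$ has norm at most $|\zeta_0|\sqrt K/h_L\le b_L$. It gives $z_{u_k}=\zeta_0$ for $k\in P$ and $z_{u_k}=0$ otherwise.

Let $\mc D$ draw a uniform vertex $u_k$ and an independent uniform label in $\{-1,1\}$. Every network then has expected loss $1/2$. Let $B_k$ be the sum of the training labels at $u_k$, and let $\xi=\tanh\sigma(\zeta_0)\ne0$. Choosing $P=\{k:\xi B_k>0\}$ gives
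$$
\Gamma(\mc S)\ge\frac1{2n}\sum_{k=1}^K\max(\xi B_k,0).
$$
Each $B_k$ is symmetric, with $\E B_k^2=n/K\ge1$ and $\E B_k^4\le n/K+3(n/K)^2\le4(n/K)^2$. By H\"older's inequality,
$$
\E|B_k|\ge\frac{(\E B_k^2)^{3/2}}{(\E B_k^4)^{1/2}}\ge\frac12\sqrt{n/K}.
$$
Hence $\E\,\Gamma(\mc S)\ge\frac18|\xi|\sqrt{K/n}$. Finally, $K\ge\frac12\min(n,g_*^2)$.
\end{proof}

Normalize the output layer so that $b_L=1$, and let $T\le n$ and $\eta Tc_2g^2\le1$. Theorems \ref{thm:stab} and \ref{thm:lower} place the worst-case stability over $\mc H_\omega$ between constant multiples of $\eta Tg_L(c)^2/n$ and $\eta Tg_L(8a)^2/n$. The exponent of each of $b_0,\ldots,b_{L-1}$ is therefore exact, for every $\omega$.

For the uniform gap, Theorems \ref{thm:gap} and \ref{thm:lower} give exact exponents when $\omega=1$. When $\omega<1$, they determine the exponents only within the factor $2-\omega$, although this still determines their growth rate $\lambda_\omega$. The lower bounds use only the blocks $W_{VV}^{(l)}$, so all three theorems also hold for the hypergraph convolution networks of \cite{feng}.

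For GCNs, the factor $2-\omega$ can be removed. Let $A$ be the adjacency matrix of a simple graph plus the identity, and let $D$ be the diagonal matrix of its row sums. The network of Kipf and Welling \cite{kipf} is $X^{(l)}=\sigma(D^{-1/2}AD^{-1/2}X^{(l-1)}W^{(l)})$.

\begin{corollary}[Fibonacci Exponents for GCNs]\label{cor:gcn}
For GCNs on simple graphs, Theorems \ref{thm:stab} and \ref{thm:lower} hold with $\omega=0$, that is, with $p_j=1,2,3,5,8,\ldots$. Theorem \ref{thm:gap} holds with $g$ in place of $g^{2-\omega}$. Thus, under the hypotheses of Theorem \ref{thm:lower},
$$
c'\min\Big(1,\frac{g_L(c)}{\sqrt n}\Big)\le\sup\E\,\Gamma(\mc S)\le\frac{2c_1\,g_L(8a)}{\sqrt n},
$$
where the supremum is over graphs, widths, distributions, and features of spectral norm at most $b_0$.
\end{corollary}

\begin{proof}
For the block $I=J=V$, Lemmas \ref{lm:prop} and \ref{lm:grad} use only that $A_V$ is symmetric and nonnegative, has row sums $d_i\ge1$, and satisfies \eqref{eqn:overlap}. The matrix $A$ has these properties with $\omega=0$. This gives the stability bound.

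For the gap, the case $L=1$ follows from $s_1=g$. For $L\ge2$, write $z_v=\langle\mb a_v,\mb u(\theta)\rangle$, where $\mb a_v$ is row $v$ of $D^{-1/2}A$ and $\mb u(\theta)=D^{-1/2}X^{(L-1)}W^{(L)}$. Then $\|\mb a_v\|=1$, and $\|\mb u(\theta)\|\le g$ by \eqref{eqn:U}. Apply Proposition \ref{prop:rad}.

For the lower bounds, take $\omega=0$ in Lemma \ref{lm:amp} and delete the auxiliary vertices. This leaves a simple graph. Adding the identity raises each degree by $1$, so $\phi_l\ge1/(17\Delta_l\Delta_{l+1})$. The inequality in \eqref{eqn:phi} thus remains true, and the rest of the proof is unchanged.
\end{proof}

\section{Examples}

\subsection{Effect of the Depth}

Take $\sigma=\tanh$, $b_1=\cdots=b_L=1$ and $b_0\ge c^{-4}$. The networks built in Lemma \ref{lm:amp} then have outputs in $[-1,1]$, and they are nonexpansive functions of $X_V$ in the Frobenius norm. The product of the norms equals $b_0$ at every depth. Yet Lemma \ref{lm:exp} gives
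$$
(c^3b_0)^{p_{L-1}}\le g_*\le g\le\big((8a)^3b_0\big)^{p_{L-1}},
$$
with the following exponents $p_{L-1}$.
\begin{center}
\begin{tabular}{l|rrrrrrrr}
Depth $L$ & 1&2&3&4&5&6&7&8\\ \hline
Simple graphs and linear hypergraphs & 1&2&3&5&8&13&21&34\\
All hypergraphs & 1&2&4&8&16&32&64&128
\end{tabular}
\end{center}
The exponents for graphs and hypergraphs agree at depths $1$ and $2$, and they differ at every larger depth.

\subsection{Effect of the Activation}

Without smoothness, no dimension-free gradient bound holds even at depth $2$. Take ReLU, the $m$ hyperedges $\{u_i,v,w_i\}$ with $m$ a power of $2$, and one-hot vertex features. Let the rows of $W_{VV}^{(1)}$ at the $u_i$ form a Sylvester--Hadamard matrix divided by $\sqrt m$, and let all other first-layer weights be zero. At least half of the entries in each column of this Hadamard matrix are positive. So each of the $m$ entries in row $v$ of $Y_{VV}^{(2)}$ is at least $1/18$, and $\|\nabla z_v\|\ge\sqrt m/18$. This is the obstruction found in \cite{vardi}.

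The condition $\sigma(0)=0$ is also needed. With zero weights and width $m$ in the first layer, every row of $X_V^{(1)}$ equals $\sigma(0)\mb 1^\top$. If $\sigma(0)\ne0$, then $\|\nabla z_v\|$ is again at least of order $\sqrt m$.

\subsection{Effect of Normalization}

Two stronger normalizations restore the product of norms. First, suppose that $\|X_V\|_F,\|X_E\|_F\le b_0$. Under the column normalization of \cite{ng-wu-yip}, this holds with $b_0$ equal to the square root of the larger feature dimension. Since $\|\sigma(Z)\|_F\le\alpha_\sigma\|Z\|_F$, the proof of Lemma \ref{lm:grad} then works with $\rho_l$ in place of both $s_l$ and $r_l$. This gives a bound of the type in \cite{yang}. It also shows that the doubly exponential size of our examples is unavoidable.

Second, replace the four filters by matrices with absolute row sums at most $1$, as in mean aggregation. The same proof then works with $\|\cdot\|_\row$ in place of the Frobenius norm for the embeddings and their derivatives, again with $\rho_l$ in place of $s_l$ and $r_l$. Theorem \ref{thm:stab} then holds with $g=b_0\prod_l(8ab_l)$, with no dependence on the feature dimension. The growth of the exponents therefore comes from the symmetric degree normalization, which bounds the spectrum of a filter but not its row sums.

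\section{Conclusion}

We have shown that spectral bounds on the features and weights suffice for the stability and generalization of HCoNs at every depth, and we have found the optimal exponents in the stability constant. Their growth rate is set by the overlap of the hyperedges. It ranges from the golden ratio for linear hypergraphs to $2$ for general ones.

Three questions remain. 1) For HCoNs with $\omega<1$, the exact exponents of the uniform gap are open. The argument of Corollary \ref{cor:gcn} does not cover the diagonal term in \eqref{eqn:rowsplit}. 2) The lower bounds require $b_0b_1$ to exceed a constant depending on the activation, and we have not located the true threshold. 3) They are worst-case statements about specially chosen hypergraphs and weights. It would be useful to know how much amplification arises when training starts from a random initialization.

\end{document}
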